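# Saddle-Point PID with Derivative Action on Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle-point PID (SPPID) dynamics of Centorrino, Hoteit, Balta, and Lygeros drive equality multipliers by PID feedback, but inequality multipliers only by anti-windup PI feedback. A derivative term in the inequality channel creates a nonsmooth algebraic loop, and its treatment was left as an open problem. We solve this problem. The loop always has a unique, locally Lipschitz solution, and the closed-loop equilibria are the KKT points. For convex programs with a KKT point, every trajectory converges to a single KKT point, for all positive proportional and integral gains and all nonnegative derivative gains. The KKT residual decays as $o(t^{-1/2})$, and exponentially under a local error bound. The proof uses a hidden slack variable that turns the saturated controller into a linear one. For affine constraints, derivative action yields an Euler step size that is independent of the constraint matrix, which PI feedback cannot provide. We also obtain local exponential convergence for nonconvex programs and recover the safe gradient flow as a high-gain limit.

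## 1 Introduction

This paper concerns the nonlinear program
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}
$$
with $p$ equality and $m$ inequality constraints. The gradient flow of its Lagrangian can be regarded as a plant whose inputs are the multipliers and whose outputs are the constraint values. Each controller for this plant defines an optimization algorithm.

Centorrino, Hoteit, Balta, and Lygeros [1] close the loop with a PID controller for $h$ and an anti-windup PI controller for $g$. Their main convergence theorem [1, Theorem 3.2] states that, for convex programs, all trajectories approach the KKT set. The theorem allows no derivative action on $g$. Such a term makes the saturated multiplier depend on $\dot x$, which itself depends on the multiplier. Resolving this loop, and thereby obtaining a PID scheme for inequalities, is posed as an open problem in [1, Remark 1]. We therefore ask:

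> *Can inequality multipliers be given derivative feedback without restricting the gains or the class of convex programs?*

The answer is yes, and it suffices to add the derivative term inside the saturation. The difficulty lies in the analysis. The primal metric now changes with the saturation pattern, even for affine constraints, so the constant-metric Lyapunov argument of [1] does not apply.

#### Literature review

Primal–dual flows originate in [2]. Their stability was studied with Krasovskii-type functions in [3], and exponential convergence of augmented flows was established under various regularity conditions in [4–6]. For the augmented flow with convex conic constraints, which corresponds to PI feedback, convergence to a single KKT point is proved in [7, Theorem 3.4].

PID multiplier updates were proposed for safe reinforcement learning in [8] and analyzed through regret bounds for online allocation in [9]. The feedback formulation used here comes from [10] and [1]. Subsequent designs for inequalities use PI feedback of a Fischer–Burmeister residual [11], sliding modes [12], or safety filters [13] related to the safe gradient flow [14]. To our knowledge, no existing result gives convergence for (1) with derivative feedback inside the saturation.

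Several of our tools are classical. The controller is a series-form PID law with automatic reset [15], and algebraic loops have been solved through convex programs in anti-windup design [16]. Our slack variable is close in spirit to the realizable reference of [17]. The Lyapunov function was suggested by Popov and Zames–Falb multipliers (see [18]) and contains a Krasovskii term as in [3].

#### Contributions

The point of each result below is that it allows nonzero derivative gains on the inequality constraints.

1. We solve the algebraic loop without convexity or constraint qualifications, and identify the equilibria and the induced metric (Theorem 3.1).
2. Our main result, Theorem 3.2, extends [1, Theorem 3.2] to full PID feedback with independent gains for each constraint. It also gives convergence to a point and a last-iterate bound with a sharp exponent. Exponential convergence needs neither the linear independence constraint qualification (LICQ) nor strict complementarity, both of which are assumed in [1, Theorem 3.3].
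3. For affine constraints, we prove that derivative action removes the dependence of the Euler step on the constraint matrix (Theorem 4.2). This effect was observed on equality-constrained examples in [1].
4. We prove global exponential stability for strongly convex costs with full-rank affine constraints (Theorem 4.1), and local exponential convergence for nonconvex programs (Theorem 5.1).

#### Outline

Section 2 collects notation and known facts. Section 3 defines the dynamics and proves the main theorem. Sections 4 and 5 treat affine constraints and nonconvex programs, and Section 6 discusses what remains open.

## 2 Mathematical Preliminaries

Norms are Euclidean, and $\|a\|_K^2:=a^\top Ka$ for $K\succeq0$. The operations $\min$ and $\operatorname{ReLU}(a):=\max(a,0)$ act entrywise. The letter $C$ denotes a positive constant that may change from line to line.

We stack the constraints as $c:=(h,g)$ and the multipliers as $u:=(\lambda,\mu)$. The index sets of the equalities and inequalities are $\mathcal E$ and $\mathcal I$. The projection onto $\mathcal U:=\mathbb R^p\times\mathbb R^m_{\ge0}$ is $\Pi(\lambda,\mu)=(\lambda,\operatorname{ReLU}(\mu))$. The following holds throughout.

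**Assumption 2.1 (Regularity).** The maps $f$ and $c$ are differentiable, and $\nabla f$ and the Jacobian $J_c$ are locally Lipschitz.

#### Optimality Conditions

Let $L(x,u):=f(x)+u^\top c(x)$. The KKT set $\mathcal K$ is the zero set of the residual
$$
R(x,u):=\big\|\big(\nabla_xL(x,u),\ h(x),\ \min(\mu,-g(x))\big)\big\|. \tag{2}
$$
For any diagonal $k\succ0$, primal feasibility, dual feasibility, and complementarity together are equivalent to $u=\Pi(u+kc(x))$.

At $\bar z=(x^\star,\bar u)\in\mathcal K$, split the active inequalities into $\mathcal I_+$, where $\bar u_j>0$, and $\mathcal I_0$, where $\bar u_j=0$. Set
$$
\mathcal P(d):=\sum_{j\in\mathcal E\cup\mathcal I_+}\big(\nabla c_j(x^\star)^\top d\big)^2+\sum_{j\in\mathcal I_0}\operatorname{ReLU}\big(\nabla c_j(x^\star)^\top d\big)^2 .
$$
The *second-order sufficient condition* (SOSC) holds at $\bar z$ if $f,c\in\mathcal C^2$ and $d^\top\nabla^2_xL(\bar z)d>0$ for all $d\ne0$ with $\mathcal P(d)=0$.

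#### Error Bounds

The *error bound* holds at $\bar z\in\mathcal K$ if, for some $\kappa>0$,
$$
\operatorname{dist}\big((x,u),\mathcal K\big)\le\kappa R(x,u)\quad\text{for all }(x,u)\in\mathbb R^n\times\mathcal U\text{ near }\bar z. \tag{3}
$$
We use two known sufficient conditions, neither of which requires a constraint qualification.

**Lemma 2.1 (Known error bounds).**

(i) If $f$ is linear or quadratic and $c$ is affine, then (3) holds at every KKT point [19].

(ii) If SOSC holds at $\bar z=(x^\star,\bar u)$, then (3) holds at $\bar z$, even with $\mathcal K$ replaced by $\mathcal K_0:=\{(x,u)\in\mathcal K: x=x^\star\}$ [20, 21].

Exponential rates will come from a variant of Datko's argument [22].

**Lemma 2.2 (Integral criterion).** Let $\mathcal S$ be nonempty and closed, let $z(\cdot)$ be continuous, and put $\delta(t):=\operatorname{dist}(z(t),\mathcal S)$. Suppose that, for some $C_0>0$ and all $t\ge s\ge t_1$,
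$$
\int_s^\infty\delta^2\le C_0\,\delta(s)^2,\qquad\|z(t)-z(s)\|\le C_0\,\delta(s).
$$
Then there is $z^\infty\in\mathcal S$ with $\|z(t)-z^\infty\|\le C\delta(t_1)\exp\big(-\frac{t-t_1}{2C_0}\big)$ for $t\ge t_1$, where $C$ depends only on $C_0$.

*Proof.* The function $I(s):=\int_s^\infty\delta^2$ satisfies $I'\le-I/C_0$, so $I(s)\le C_0\delta(t_1)^2\exp(-(s-t_1)/C_0)$. For $t,t'\ge s'$ we have $\|z(t)-z(t')\|^2\le4C_0^2\delta(s')^2$. Averaging over $s'\in[s,s+1]$ gives $\|z(t)-z(t')\|^2\le4C_0^2I(s)$ for $t,t'\ge s+1$. Thus $z$ converges, and the estimate holds for $t\ge t_1+1$. For smaller $t$, take $s'=t_1$. The limit lies in $\mathcal S$ because $\delta^2$ is integrable. ∎

## 3 Full PID Framework for Nonlinear Programs

As in [1, 10], the plant is
$$
\dot x=-\nabla_xL(x,u)=-\nabla f(x)-J_c(x)^\top u. \tag{4}
$$

### 3.1 PID Control of Both Constraint Channels

#### Controller for Equality Constraints

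We keep the controller of [1]:
$$
\lambda=\nu+k_{\rm p}^{\rm eq}h(x)+k_{\rm d}^{\rm eq}J_h(x)\dot x,\qquad\dot\nu=k_{\rm i}^{\rm eq}h(x). \tag{5}
$$

#### Controller for Inequality Constraints

We use the anti-windup PID law
$$
\mu=\operatorname{ReLU}\big(\xi+k_{\rm p}^{\rm in}g(x)+k_{\rm d}^{\rm in}J_g(x)\dot x\big),\qquad\dot\xi=k_{\rm i}^{\rm in}(\mu-\xi). \tag{6}
$$
When unsaturated, it has transfer function $(1+k_{\rm i}^{\rm in}/s)(k_{\rm p}^{\rm in}+k_{\rm d}^{\rm in}s)$. The choice $k_{\rm d}^{\rm in}=0$ gives the controller of [1].

Each gain may be a scalar or a diagonal matrix. We write $k_{\rm p}:=\operatorname{diag}(k_{\rm p}^{\rm eq},k_{\rm p}^{\rm in})$, with diagonal entries $k_{{\rm p},j}$, and likewise $k_{\rm i}$ and $k_{\rm d}$. The gains are *admissible* if $k_{\rm p},k_{\rm i}\succ0$ and $k_{\rm d}\succeq0$. All gains below are admissible.

#### Closed-Loop Dynamics

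Let $\eta:=(\nu,\xi)$, $z:=(x,\eta)$, and $y:=\eta+k_{\rm p}c(x)$. The velocity $v=\dot x$ and the input $u$ must solve the algebraic loop
$$
v=-\nabla f(x)-J_c(x)^\top u,\qquad u=\Pi\big(y+k_{\rm d}J_c(x)v\big). \tag{7}
$$
In terms of its solution, the *full SPPID dynamics* are
$$
\dot z=F(z):=\big(v(z),\ k_{\rm i}^{\rm eq}h(x),\ k_{\rm i}^{\rm in}(\mu(z)-\xi)\big). \tag{8}
$$
The associated augmented Lagrangian is $L_{\rm aug}(z):=f(x)+\frac12\|\Pi(y)\|^2_{k_{\rm p}^{-1}}-\frac12\|\eta\|^2_{k_{\rm p}^{-1}}$.

**Theorem 3.1 (Well-posedness, equilibria, and metric).**

(i) For every $z$, the loop (7) has exactly one solution $(v(z),u(z))$. It is locally Lipschitz in $z$, and globally Lipschitz if $c$ is affine and $\nabla f$ is Lipschitz.

(ii) The equilibria of (8) are exactly the points of $\mathcal K$, and $u(z)=\eta$ at these points.

(iii) For every $z$ there is a diagonal matrix $0\preceq\Theta\preceq I$, with $\Theta_{jj}=1$ for $j\in\mathcal E$, such that
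$$
v(z)=-\big(I+J_c(x)^\top\Theta k_{\rm d}J_c(x)\big)^{-1}\nabla_xL_{\rm aug}(z).
$$

*Proof.* Eliminating $u$ turns (7) into $T_z(v)=0$, where
$$
T_z(v):=v+\nabla f(x)+J_c(x)^\top\Pi\big(y+k_{\rm d}J_c(x)v\big).
$$
This is the gradient of the piecewise quadratic function
$$
v\mapsto\tfrac12\|v+\nabla f(x)\|^2+\sum_j\int_0^{\nabla c_j(x)^\top v}\Pi_j(y_j+k_{{\rm d},j}s)\,ds .
$$
Each integrand is nondecreasing, so the function is $1$-strongly convex and $T_z$ has a unique zero. Strong monotonicity gives
$$
\|v(z)\|\le\|T_z(0)\|,\qquad\|v(z)-v(z')\|\le\|T_{z'}(v(z))-T_z(v(z))\|.
$$
The map $(z,v)\mapsto T_z(v)$ is Lipschitz on bounded sets, and globally Lipschitz in the stated special case. This proves (i) for $v$, and then for $u$ by (7).

If $F(z)=0$, then $v=0$, $h(x)=0$, and $\mu=\xi$. Hence $u=\eta$, and (7) reduces to the KKT conditions. Conversely, if $z\in\mathcal K$, then $(0,\eta)$ solves (7), so $F(z)=0$. This proves (ii).

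Finally, each $\Pi_j$ is nondecreasing and $1$-Lipschitz, and is the identity for $j\in\mathcal E$. Thus $u=\Pi(y)+\Theta k_{\rm d}J_cv$ for some $\Theta$ as stated. Since $\nabla_xL_{\rm aug}=\nabla f+J_c^\top\Pi(y)$, item (iii) follows. ∎

Large derivative gains on the equalities lead to the projected gradient flow [1]. With inequalities, the analogous limit is the safe gradient flow of [14]. Its vector field, for a parameter $\alpha>0$, is
$$
v^\circ(x):=\arg\min_v\big\{\tfrac12\|v+\nabla f(x)\|^2:\ J_h(x)v+\alpha h(x)=0,\ J_g(x)v+\alpha g(x)\le0\big\}.
$$

**Lemma 3.1 (Safe gradient flow as a high-gain limit).** Suppose this quadratic program is feasible at $x$, and let $u^\circ$ be any of its multipliers. If $k_{\rm d}=kI$ and $k_{\rm p}=\alpha kI$ with $k>0$, then
$$
\|v(z)-v^\circ(x)\|\le\frac{\|\eta-u^\circ\|}{2\sqrt k}.
$$

*Proof.* The optimality conditions are $v^\circ=-\nabla f-J_c^\top u^\circ$ and $u^\circ=\Pi(u^\circ+k(\alpha c+J_cv^\circ))$. Hence $v-v^\circ=-J_c^\top(u-u^\circ)$. Firm nonexpansiveness of $\Pi$ then gives
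$$
k\|v-v^\circ\|^2\le(u-u^\circ)^\top(\eta-u^\circ)-\|u-u^\circ\|^2\le\tfrac14\|\eta-u^\circ\|^2.\qquad∎
$$

### 3.2 A Hidden Slack Variable and a Lyapunov Function

This subsection does not use convexity. Fix a solution of (8), and write $\dot c=J_c(x)\dot x$. By Theorem 3.1, the signals $\dot x$, $u$, and $\dot c$ are locally Lipschitz in time. So is the saturation excess
$$
w:=u-(y+k_{\rm d}\dot c).
$$
It satisfies $w\ge0$, $w_j=0$ for $j\in\mathcal E$, and $u_jw_j=0$ for all $j$.

Define the *slack* $\sigma$ and the *error* $e$ by
$$
k_{\rm d}\dot\sigma+k_{\rm p}\sigma=w,\qquad k_{\rm p}\sigma(0)=\Pi(y(0))-y(0),\qquad e:=c(x)+\sigma. \tag{9}
$$
If $k_{{\rm d},j}=0$, the $j$-th equation is algebraic and its initial condition holds automatically. In all cases $\sigma\ge0$, and $\sigma_j\equiv0$ for $j\in\mathcal E$. The slack is used only in the analysis.

Set $K_D:=k_{\rm d}$, and define diagonal matrices $K_P,K_I\succ0$ and a signal $\zeta$ by
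$$
(K_{P,j},\ K_{I,j},\ \zeta_j):=
\begin{cases}
(k_{{\rm p},j},\ \ k_{{\rm i},j},\ \ \eta_j), & j\in\mathcal E,\\
(k_{{\rm p},j}+k_{{\rm i},j}k_{{\rm d},j},\ \ k_{{\rm i},j}k_{{\rm p},j},\ \ \eta_j-k_{{\rm i},j}k_{{\rm d},j}e_j), & j\in\mathcal I.
\end{cases}
$$
Let $\alpha_j:=k_{{\rm p},j}/k_{{\rm d},j}$ if $j\in\mathcal I$ and $k_{{\rm d},j}>0$, and let $\alpha_j:=0$ otherwise. Finally, put
$$
\omega_j:=\alpha_ju_j\sigma_j\ge0,\qquad\omega:=\sum_j\omega_j,\qquad\tau:=\max_{j\in\mathcal I}\frac{k_{{\rm d},j}}{k_{{\rm p},j}},\qquad\theta:=\frac14\min_j\frac{K_{P,j}}{K_{I,j}},
$$
with $\tau:=0$ if $m=0$.

**Lemma 3.2 (Linear form of the controller).** The input is a linear PID function of $e$:
$$
u=\eta+k_{\rm p}e+k_{\rm d}\dot e=\zeta+K_Pe+K_D\dot e,\qquad\dot\zeta=K_Ie. \tag{10}
$$
Moreover, for every $j$ and almost every $t$,
$$
u_j\dot\sigma_j=-\omega_j,\qquad\dot u_j\dot\sigma_j=-\dot\omega_j-\alpha_j\omega_j, \tag{11}
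$$
and, for every $t$,
$$
u^\top\sigma\le\tau\omega,\qquad u^\top\sigma\le\tau^2\sum_j\alpha_j\omega_j. \tag{12}
$$

*Proof.* The first expression for $u$ follows from (9), and the second from the definition of $\zeta$. The equation for $\dot\zeta_j$ is immediate on $\mathcal E$. On $\mathcal I$,
$$
\dot\zeta_j=k_{{\rm i},j}(u_j-\eta_j)-k_{{\rm i},j}k_{{\rm d},j}\dot e_j=k_{{\rm i},j}k_{{\rm p},j}e_j.
$$

Identities (11) are trivial on $\mathcal E$. Let $j\in\mathcal I$, and let $t>0$ be a time at which $u_j$ and $w_j$ are differentiable. A nonnegative function has zero derivative at each of its interior zeros where it is differentiable. Since $u_jw_j=0$, we obtain
$$
\dot u_jw_j=u_j\dot w_j=\dot u_j\dot w_j=0.
$$
If $k_{{\rm d},j}=0$, then $\sigma_j=w_j/k_{{\rm p},j}$ and all terms of (11) vanish. Otherwise $\dot\sigma_j=-\alpha_j\sigma_j+w_j/k_{{\rm d},j}$, so $u_j\dot\sigma_j=-\omega_j$ and $\dot u_j\dot\sigma_j=-\alpha_j\dot u_j\sigma_j$. Substituting both into $\dot\omega_j=\alpha_j\dot u_j\sigma_j+\alpha_ju_j\dot\sigma_j$ proves (11).

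For (12), note that $u_j\sigma_j=0$ if $\alpha_j=0$, while $\tau\alpha_j\ge1$ otherwise. ∎

By (10), $K_D\dot e$ is locally Lipschitz in time. Hence so are the energies that we now define. Fix $z^\star=(x^\star,u^\star)\in\mathcal K$, write $\tilde x:=x-x^\star$ and $\tilde\zeta:=\zeta-u^\star$, and set
$$
\begin{aligned}
G&:=f(x)-f(x^\star)+u^{\star\top}e=L(x,u^\star)-L(x^\star,u^\star)+u^{\star\top}\sigma,\\
E&:=\tfrac12\|\tilde x\|^2+\tfrac12\|e\|_{K_D}^2+\tfrac12\|\tilde\zeta\|^2_{K_I^{-1}},\\
W&:=\tfrac12\|\dot x\|^2+\tfrac12\|\dot e\|_{K_D}^2+\tfrac12\|e\|^2_{K_I}+\omega,\\
\Phi&:=G+\tilde\zeta^\top e+\tfrac12\|e\|^2_{K_P}=f(x)-f(x^\star)+\zeta^\top e+\tfrac12\|e\|^2_{K_P}.
\end{aligned}
$$
The Lyapunov function is
$$
V:=E+\tau^2W+\theta\Phi. \tag{13}
$$
Under derivative action, $u$ and $\sigma$ need not be complementary, and the positive term $u^\top\sigma$ appears in $\dot E$. The role of $\tau^2W$ is to absorb this term. The role of $\theta\Phi$ is to make $W$ integrable.

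The curvature of the problem enters through two quantities:
$$
\begin{aligned}
D&:=L(x^\star,u)-L(x,u)-\nabla_xL(x,u)^\top(x^\star-x),\\
Q&:=\lim_{s\to0}\frac{(x(t+s)-x(t))^\top\big(\nabla_xL(x(t+s),u(t))-\nabla_xL(x(t),u(t))\big)}{s^2}.
\end{aligned}
$$

**Lemma 3.3 (Energy balance).** For almost every $t$, the limit $Q$ exists and
$$
\dot E\le-D-G-\|e\|^2_{K_P}+u^\top\sigma, \tag{14}
$$
$$
\dot W=-Q-\|\dot e\|^2_{K_P}-\sum_j\alpha_j\omega_j, \tag{15}
$$
$$
\dot\Phi=\|e\|^2_{K_I}-\|\dot x\|^2-\|\dot e\|^2_{K_D}-\omega. \tag{16}
$$
Consequently,
$$
\dot V\le-\theta W-\Big(D+G+\tfrac12\|e\|_{K_P}^2\Big)-\Big(\tau^2Q+\tfrac\theta2\|\dot x\|^2\Big). \tag{17}
$$

*Proof.* **Computing $\dot E$.** By (10),
$$
\dot E=\tilde x^\top\dot x+(u-u^\star)^\top e-\|e\|^2_{K_P}.
$$
By (4) and $u^\top c(x^\star)\le0$,
$$
\tilde x^\top\dot x=L(x^\star,u)-L(x,u)-D\le f(x^\star)-f(x)-u^\top(e-\sigma)-D.
$$
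Together these give (14).

**Computing $\dot W$.** By (4), the difference of gradients in the definition of $Q$ equals
$$
-\big(\dot x(t+s)-\dot x(t)\big)-J_c(x(t+s))^\top\big(u(t+s)-u(t)\big).
$$
Thus $Q=-\dot x^\top\ddot x-\dot u^\top\dot c$ almost everywhere. Since $\dot c=\dot e-\dot\sigma$,
$$
\dot x^\top\ddot x+\dot u^\top\dot e-\dot u^\top\dot\sigma=-Q.
$$
Differentiating (10) gives
$$
\dot u^\top\dot e=\frac{d}{dt}\Big(\tfrac12\|e\|_{K_I}^2+\tfrac12\|\dot e\|^2_{K_D}\Big)+\|\dot e\|^2_{K_P},
$$
and (11) gives $-\dot u^\top\dot\sigma=\dot\omega+\sum_j\alpha_j\omega_j$. This proves (15).

**Computing $\dot\Phi$.** By (4) and (11),
$$
\frac{d}{dt}f(x)=-\|\dot x\|^2-u^\top(\dot e-\dot\sigma)=-\|\dot x\|^2-u^\top\dot e-\omega.
$$
The other terms of $\Phi$ have derivative $\|e\|^2_{K_I}+(\zeta+K_Pe)^\top\dot e$. Adding and using (10) yields (16).

**Combining the estimates.** Add (14), $\tau^2$ times (15), and $\theta$ times (16). By (12), the term $u^\top\sigma$ is absorbed. Since $\frac12K_P\succeq2\theta K_I$,
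$$
\dot V\le-D-G-\tau^2Q-\tfrac12\|e\|^2_{K_P}-\theta\big(\|e\|^2_{K_I}+\|\dot x\|^2+\|\dot e\|^2_{K_D}+\omega\big).
$$
The last bracket is at least $W+\frac12\|\dot x\|^2$, which proves (17). ∎

**Lemma 3.4 (Comparison estimates).** There is $\gamma>0$, depending only on the gains, such that
$$
\|z-z^\star\|^2\le\gamma E,\qquad R(x,u)^2+\|u-\eta\|^2\le\gamma W. \tag{18}
$$
Furthermore,
$$
V\ge\tfrac12E+\theta\big(G+\tfrac14\|e\|^2_{K_P}\big),\qquad V(0)\le C\|z(0)-z^\star\|^2. \tag{19}
$$
The constant $C$ is uniform for $z(0)$ and $z^\star\in\mathcal K$ in bounded sets. It is globally uniform if $c$ is affine and $\nabla f$ is Lipschitz.

*Proof.* **Distance and residual.** Each entry of $\eta-\zeta$ is $0$ or $k_{{\rm i},j}k_{{\rm d},j}e_j$, which gives the first bound in (18). For the second, use $\nabla_xL=-\dot x$, $u-\eta=k_{\rm p}e+k_{\rm d}\dot e$, and $c_j=e_j$ on $\mathcal E$. On $\mathcal I$,
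$$
|\min(u_j,-c_j)|=|\min(u_j,\sigma_j-e_j)|\le\sqrt{u_j\sigma_j}+|e_j|,
$$
and $u^\top\sigma\le\tau W$ by (12).

**Lower bound on $V$.** Young's inequality and $4\theta K_I\preceq K_P$ give
$$
\theta\tilde\zeta^\top e\ge-\tfrac14\|\tilde\zeta\|^2_{K_I^{-1}}-\theta^2\|e\|^2_{K_I}\ge-\tfrac12E-\tfrac\theta4\|e\|^2_{K_P}.
$$
Insert this in (13) and use $W\ge0$.

**Upper bound on $V(0)$.** At $t=0$, we have $k_{\rm p}e=\Pi(y)-\eta$ and $k_{\rm d}\dot e=u-\Pi(y)$. Thus $\tilde x$, $e$, $\tilde\zeta$, $\dot x$, and $K_D\dot e$ are locally Lipschitz functions of $z(0)$ that vanish at $z^\star$. Also $L(x,u^\star)-L(x^\star,u^\star)\le C\|\tilde x\|^2$, because $\nabla_xL(z^\star)=0$.

It remains to bound $\omega$ and $u^{\star\top}\sigma$. For $j\in\mathcal I$, we have $k_{{\rm p},j}\sigma_j(0)=\operatorname{ReLU}(-y_j)$ and $u_j^\star=\operatorname{ReLU}(y_j^\star)$, where $y^\star:=u^\star+k_{\rm p}c(x^\star)$. The elementary inequality $\operatorname{ReLU}(a)\operatorname{ReLU}(-b)\le(a-b)^2/4$ yields, at $t=0$,
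$$
\omega_j\le\tfrac14k_{{\rm d},j}\dot c_j^2,\qquad u_j^\star\sigma_j\le\frac{(y_j-y_j^\star)^2}{4k_{{\rm p},j}}.
$$
Both are at most $C\|z(0)-z^\star\|^2$. All the Lipschitz constants used have the stated uniformity. ∎

### 3.3 Convergence Analysis in Convex Settings

**Assumption 3.1 (Convexity).** The function $f$ and the components of $g$ are convex, $h$ is affine, and $\mathcal K\ne\emptyset$.

Assumptions 2.1 and 3.1 are the hypotheses of Theorem 3.2 in the current version of [1].

**Theorem 3.2 (Convergence for all PID gains).** Under Assumption 3.1, the following hold for all diagonal gains $k_{\rm p},k_{\rm i}\succ0$ and $k_{\rm d}\succeq0$.

(i) Every solution of (8) exists for all $t\ge0$ and converges to a point $z^\infty\in\mathcal K$. Every KKT point is Lyapunov stable. In particular, a unique KKT point is globally asymptotically stable.

(ii) For every $z^\star\in\mathcal K$ and $t>0$,
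$$
R(x(t),u(t))^2\le\frac{\gamma\,V(0)}{\theta\,t}, \tag{20}
$$
where $\gamma$ and $\theta$ depend only on the gains. Moreover, $R(x(t),u(t))$ and $|f(x(t))-f(x^\star)|$ are $o(t^{-1/2})$.

(iii) If the error bound (3) holds at $z^\infty$, then $z(t)\to z^\infty$ exponentially. This covers all linear and convex quadratic programs, and all programs satisfying SOSC at $z^\infty$.

*Proof.* **Dissipation and stability.** Since $u,u^\star\in\mathcal U$, the functions $L(\cdot,u)$ and $L(\cdot,u^\star)$ are convex, and $x^\star$ minimizes the latter. Hence $D,Q,G\ge0$. By (15), (17), and (19),
$$
\dot W\le0,\qquad\dot V\le-\theta W,\qquad V\ge\tfrac12E.
$$
By (18), the solution is bounded and therefore global. Integration gives $\theta\int_0^\infty W\le V(0)$, and so
$$
\sup_{t\ge0}\|z(t)-z^\star\|^2+\int_0^\infty W\,dt\le C\|z(0)-z^\star\|^2, \tag{21}
$$
with $C$ as uniform as in Lemma 3.4. In particular, $z^\star$ is stable.

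**Last-iterate rate.** Since $W$ is nonincreasing, $tW(t)\le V(0)/\theta$, and (20) follows from (18). Also
$$
\tfrac t2W(t)\le\int_{t/2}^tW\to0,
$$
so $W=o(1/t)$. The inequalities $G\ge0$ and $D\ge0$ give
$$
-u^{\star\top}e\le f(x)-f(x^\star)\le-\tilde x^\top\dot x-u^\top e+u^\top\sigma.
$$
Both outer expressions are $O(\sqrt W)$, because $x$ and $u$ are bounded. This proves (ii).

**Convergence to a point.** By (18), $R(x,u)\to0$ and $u-\eta\to0$. The bounded trajectory therefore has a cluster point $z^\infty\in\mathcal K$. This point is a stable equilibrium, so the whole trajectory converges to it. This proves (i).

**Exponential convergence.** Let $\delta(t):=\operatorname{dist}(z(t),\mathcal K)$. Since $(x,u)\to z^\infty$, there is $t_1$ such that (3) applies to $(x(t),u(t))$ for all $t\ge t_1$.

Fix $s\ge t_1$ and restart the construction of Section 3.2 at time $s$, taking for $z^\star$ a point of $\mathcal K$ nearest to $z(s)$. This reinitializes $\sigma$ but leaves $z$ and $u$ unchanged. For $t\ge s$, (3) and (18) give
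$$
\delta\le\kappa R(x,u)+\|u-\eta\|\le C\sqrt W.
$$
By (21), $\int_s^\infty\delta^2\le C\delta(s)^2$ and $\|z(t)-z(s)\|\le C\delta(s)$. The constant is independent of $s$, because all points involved lie in a bounded set. Lemma 2.2 proves exponential convergence, and the listed cases follow from Lemma 2.1. ∎

**Lemma 3.5 (Sharpness of the uniform rate).** Fix admissible scalar gains. There is $\gamma'>0$ such that, for every $t_0\ge1$, some linear program and some initial state satisfy
$$
R(x(t_0),u(t_0))^2\ge\gamma'V(0)/t_0>0.
$$

*Proof.* With $a=t_0^{-1/2}$, consider
$$
\min_{x\in\mathbb R}\ -ax\quad\text{s.t.}\quad ax\le0, \tag{22}
$$
whose KKT point is $(0,1)$. Start at $(x_0,1)$, with $x_0\ne0$ so small that $y(0)>0$ and, by stability, $\mu>|ax|$ at all times. Then $\sigma\equiv0$, $e=ax$, $G=Q=0$, and $R^2=\dot x^2+a^2x^2\ge W/C$.

By (15), $\dot W=-K_Pa^2\dot x^2\ge-2K_Pa^2W$. Hence
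$$
W(t_0)\ge\exp(-2K_P)\,W(0)\ge\exp(-2K_P)\,\frac{K_Ix_0^2}{2t_0}.
$$
Finally, $\dot x(0)=-k_{\rm p}a^2x_0/(1+k_{\rm d}a^2)$, so $0<V(0)\le Cx_0^2$. Since $a\le1$, all constants depend only on the gains. ∎

## 4 Problems with Affine Constraints

In this section $c(x)=Bx-b$, and $f$ is convex with $L_f$-Lipschitz gradient.

### 4.1 Global Exponential Stability

**Theorem 4.1 (Strongly convex costs).** If $f$ is $\rho$-strongly convex and $B$ has full row rank, then (8) has a globally exponentially stable equilibrium for all admissible gains.

*Proof.* The hypotheses give a unique KKT point $z^\star$. With $\tilde u:=u-u^\star$,
$$
-\dot x=\nabla f(x)-\nabla f(x^\star)+B^\top\tilde u. \tag{23}
$$
Full row rank implies $\|\tilde u\|\le C(\|\tilde x\|+\|\dot x\|)$. Moreover,
$$
\tilde u^\top B\tilde x=\tilde u^\top\big(e-\sigma-c(x^\star)\big)\ge\tilde u^\top e-u^\top\sigma,
$$
because $u^{\star\top}\sigma\ge0$ and $\tilde u^\top c(x^\star)\le0$. Multiplying (23) by $\tilde x^\top$ therefore gives
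$$
\rho\|\tilde x\|^2\le\|\tilde x\|\|\dot x\|+\|\tilde u\|\|e\|+u^\top\sigma.
$$
By Young's inequality and (12), $\|\tilde x\|^2+\|\tilde u\|^2\le CW$. Then (18) gives $\|z-z^\star\|^2\le CW$.

Here (21) holds with a global constant. Restarting it at each $s\ge0$ verifies the hypotheses of Lemma 2.2 with $\mathcal S=\{z^\star\}$, $t_1=0$, and $C_0$ independent of the initial state. ∎

### 4.2 Derivative Action and the Euler Step Size

For $k_{\rm d}\succ0$, define
$$
T:=\min_j\frac{K_{P,j}}{K_{I,j}},\qquad\beta:=\max_j\frac{K_{P,j}}{K_{D,j}},\qquad\vartheta:=\frac{T+\tau}2.
$$
We require $\tau<T$. For scalar gains, this is automatic when there are no equalities. When both types of constraint are present, it reads $k_{\rm d}^{\rm in}k_{\rm i}^{\rm eq}<k_{\rm p}^{\rm in}k_{\rm p}^{\rm eq}$.

**Theorem 4.2 (A step size independent of the constraints).** Suppose that $\mathcal K\ne\emptyset$, $k_{\rm d}\succ0$, $\tau<T$, and
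$$
0<\Delta<\min\Big\{T-\vartheta,\ \frac{2\vartheta}{1+\vartheta\max\{L_f,2\beta\}}\Big\}. \tag{24}
$$
Then the iterates $z^{k+1}=z^k+\Delta F(z^k)$ converge to a KKT point from every initial state. The bound (24) does not involve $B$ or $b$.

*Proof.* **Discrete slack.** In this proof, dots denote forward difference quotients. Since $c$ is affine, $\dot c=B\dot x$ still holds. Define $\sigma$ by (9). For $j\in\mathcal I$,
$$
\sigma_j^{k+1}=(1-\Delta\alpha_j)\sigma_j^k+\Delta w_j^k/k_{{\rm d},j}\ge0,
$$
because $\Delta<1/\beta\le1/\alpha_j$. Relations (10), (12), and the first identity of (11) hold by the same algebra as before.

**Descent.** Regard $U:=E+\vartheta\Phi$ as a function of $(x,e,\zeta)$. The computations for (14) and (16) apply to its directional derivative along $(\dot x,\dot e,\dot\zeta)$. Since $D,G\ge0$ and $u^\top\sigma\le\vartheta\omega$, this derivative is at most
$$
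-(T-\vartheta)\|e\|^2_{K_I}-\vartheta\|\dot x\|^2-\vartheta\|\dot e\|^2_{K_D}.
$$
The remainder in the first-order expansion of $U^{k+1}-U^k$ is at most $\Delta^2/2$ times
$$
\begin{aligned}
&(1+\vartheta L_f)\|\dot x\|^2+\|\dot e\|^2_{K_D+\vartheta K_P}+\|e\|^2_{K_I}+2\vartheta e^\top K_I\dot e\\
&\qquad\le(1+\vartheta L_f)\|\dot x\|^2+(1+2\vartheta\beta)\|\dot e\|^2_{K_D}+2\|e\|^2_{K_I},
\end{aligned}
$$
where we used $\vartheta K_I\preceq K_P\preceq\beta K_D$. By (24), there is $\epsilon>0$ such that
$$
U^{k+1}\le U^k-\epsilon\big(\|\dot x\|^2+\|\dot e\|^2+\|e\|^2\big).
$$

**Convergence.** From $G\ge0$ and $K_P\succeq\vartheta K_I$,
$$
U\ge\tfrac12\|\tilde x\|^2+\tfrac12\|e\|^2_{K_D}+\tfrac12\|\tilde\zeta+\vartheta K_Ie\|^2_{K_I^{-1}}.
$$
Thus the iterates are bounded and $\dot x,\dot e,e\to0$. By (10), $F(z^k)\to0$, so every cluster point is a KKT point. Choose one as $z^\star$. Then $U^k\to0$ along a subsequence, hence along the whole sequence by monotonicity. The lower bound gives $z^k\to z^\star$. ∎

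**Remark 1 (Comparison with PI feedback).** No such step size exists for $k_{\rm d}=0$. For problem (22), the Jacobian of the Euler map at the KKT point then has trace $2-\Delta k_{\rm p}a^2$. The point is therefore unstable whenever $a^2>4/(\Delta k_{\rm p})$. The price of derivative action is that each step solves (7), a subproblem comparable to a linearized step of the proximal method of multipliers [23].

## 5 Nonconvex Problems

Local exponential stability for nonconvex equality-constrained programs is proved in [1] under SOSC and LICQ. The next result admits inequalities with derivative action. Like the analysis of the augmented Lagrangian method in [24], it assumes only SOSC.

**Theorem 5.1 (Local exponential convergence).** Let SOSC hold at $\bar z=(x^\star,\bar u)\in\mathcal K$, and fix $k_{\rm i}\succ0$ and $k_{\rm d}\succeq0$. There is $\bar k$ such that, whenever $k_{\rm p}\succeq\bar kI$, the point $\bar z$ is stable for (8), and every solution starting sufficiently near $\bar z$ converges exponentially to a KKT point of the form $(x^\star,u^\infty)$.

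*Proof.* **Choice of gains.** Let $H:=\nabla_x^2L(\bar z)$. By SOSC and compactness of the unit sphere, there are $r,\rho>0$ such that
$$
d^\top Hd+r\mathcal P(d)\ge\rho\|d\|^2\quad\text{for all }d. \tag{25}
$$
As $\min_jk_{{\rm p},j}\to\infty$, we have $\tau\to0$, while $\theta$ stays bounded away from zero. Choose $\bar k$ so that $k_{\rm p}\succeq\bar kI$ implies
$$
K_P\succeq12rI,\qquad\tau^2(\|H\|+1)\le\theta/2. \tag{26}
$$

**Local dissipation.** Take $z^\star=(x^\star,u^\star)\in\mathcal K_0$, and suppose that
$$
\max\big\{\|\tilde x\|,\ \|e\|,\ \|u-\bar u\|,\ \|u^\star-\bar u\|\big\}<\varepsilon, \tag{27}
$$
with $\varepsilon>0$ sufficiently small. For equalities and active inequalities,
$$
\nabla c_j(x^\star)^\top\tilde x=e_j-\sigma_j+O(\|\tilde x\|^2).
$$
Since $\sigma\ge0$ and $\sigma_j=0$ on $\mathcal E$,
$$
\mathcal P(\tilde x)\le3\|e\|^2+3\sum_{j\in\mathcal I_+}\sigma_j^2+O(\|\tilde x\|^4).
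$$
For $j\in\mathcal I_+$, we have $\sigma_j=e_j-c_j(x)=O(\varepsilon)$ and $u_j^\star\ge\bar u_j/2$, so $3r\sigma_j^2\le u_j^\star\sigma_j$. Thus (25) gives
$$
\tilde x^\top H\tilde x+u^{\star\top}\sigma+3r\|e\|^2\ge\tfrac\rho2\|\tilde x\|^2.
$$
By Taylor's theorem, both $D$ and $G-u^{\star\top}\sigma$ differ from $\frac12\tilde x^\top H\tilde x$ by at most $\frac\rho4\|\tilde x\|^2$. Since $u^{\star\top}\sigma\ge0$,
$$
D+G\ge-3r\|e\|^2,\qquad2G\ge-3r\|e\|^2.
$$
Also $Q=\dot x^\top\nabla_x^2L(x,u)\dot x\ge-(\|H\|+1)\|\dot x\|^2$. Combining these bounds with (17), (19), and (26), we find that, while (27) holds,
$$
\dot V\le-\theta W,\qquad V\ge\tfrac12E+\tfrac\theta8\|e\|^2_{K_P}.
$$

**Continuation.** If $z(0)$ and $z^\star$ are near $\bar z$, then (27) holds initially. As long as it holds, the last display and Lemma 3.4 give
$$
\|z-z^\star\|^2+\|e\|^2\le C\|z(0)-z^\star\|^2.
$$
The map $u(\cdot)$ is continuous and $u(\bar z)=\bar u$. Hence, for $z(0)$ and $z^\star$ in a small enough ball $\mathcal B$ around $\bar z$, the left side of (27) never exceeds $\varepsilon/2$. The solution is then global and satisfies (21). Taking $z^\star=\bar z$ proves stability.

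By stability, a solution starting close enough to $\bar z$ has three properties at every time $s$: the state $z(s)$ lies in $\mathcal B$, so do its nearest points in $\mathcal K_0$, and Lemma 2.1(ii) applies at $(x(s),u(s))$. The restart argument of Theorem 3.2(iii), with $\mathcal K_0$ in place of $\mathcal K$, completes the proof. ∎

## 6 Discussion and Conclusion

Derivative feedback can be placed inside the anti-windup saturation while retaining well-posedness and global convergence on convex programs, for every admissible choice of gains. This answers the question of [1, Remark 1] and contains [1, Theorem 3.2] as the case $k_{\rm d}^{\rm in}=0$ with scalar gains. The same Lyapunov function gives last-iterate and exponential rates, and a simpler version of it gives an Euler step size independent of the constraint matrix.

Three questions remain open. Theorem 4.1 proves exponential stability, but not the stronger contractivity that [1] obtains for each constraint type separately when $k_{\rm d}^{\rm in}=0$. The discrete-time result covers only affine constraints, and we do not know whether its condition $\tau<T$ is necessary. Finally, Lemma 3.1 concerns vector fields, and convergence of trajectories to those of the safe gradient flow is not addressed here.

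## References

[1] V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, "SPPID: Saddle-point PID for constrained optimization," arXiv:2609.31086, 2026.

[2] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] D. Feijer and F. Paganini, "Stability of primal–dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, 2010.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[5] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," *Syst. Control Lett.*, vol. 144, 2020.

[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

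[7] K. Liu, M. Chen, S. Xiong, Y. Xia, and Z. Sun, "Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints," arXiv:2609.13925, 2026.

[8] A. Stooke, J. Achiam, and P. Abbeel, "Responsive safety in reinforcement learning by PID Lagrangian methods," in *Proc. ICML*, 2020.

[9] S. R. Balseiro, H. Lu, V. Mirrokni, and B. Sivan, "Analysis of dual-based PID controllers through convolutional mirror descent," arXiv:2202.06152, 2022.

[10] V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto, "A new framework for constrained optimization via feedback control of Lagrange multipliers," *IEEE Trans. Autom. Control*, 2025.

[11] K. Liu and J. Hu, "Fischer–Burmeister-based multiplier dynamics in inequality-constrained optimization," arXiv:2611.02991, 2026.

[12] R. Hoteit, V. Centorrino, E. C. Balta, and J. Lygeros, "Inequality-constrained optimization via sliding mode control," arXiv:2611.19683, 2026.

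[13] Z. Ren, B. Liu, L. Wang, H. Su, and G. Shi, "Safe output-regulation flows for constrained optimization via control barrier functions," arXiv:2611.07436, 2026.

[14] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[15] K. J. Åström and T. Hägglund, *Advanced PID Control*. ISA, 2006.

[16] A. A. Adegbege and W. P. Heath, "Multivariable algebraic loops with complementarity constraints enforcing some KKT conditions," in *Proc. 52nd Allerton Conf.*, 2014, pp. 1033–1039.

[17] R. Hanus, M. Kinnaert, and J.-L. Henrotte, "Conditioning technique, a general anti-windup and bumpless transfer method," *Automatica*, vol. 23, 1987.

[18] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

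[20] W. W. Hager and M. S. Gowda, "Stability in the presence of degeneracy and error estimation," *Math. Program.*, vol. 85, 1999.

[21] A. Fischer, "Local behavior of an iterative framework for generalized equations with nonisolated solutions," *Math. Program.*, vol. 94, 2002.

[22] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.

[23] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, 1976.

[24] D. Fernández and M. V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM J. Optim.*, vol. 22, 2012.
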